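# Jointly Convex Entropic Divergences with Sharp Wasserstein Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Amari, Karakida, Oizumi and Cuturi derived from entropy-regularized optimal transport a jointly convex divergence that tends to the Wasserstein cost as the regularization $\lambda$ vanishes. We show that it is the endpoint of a one-parameter family whose symmetric member has stronger properties. For the quadratic cost on $\mathbb R^d$, this member keeps joint convexity and the separation of shape from location, and it reduces the worst-case error from order $\sqrt\lambda$ to $d\lambda\log(1/\lambda)$, with a sharp leading constant. A variant based on entropy power has worst-case error exactly $4d\lambda$ over all distributions with finite second moments. The error of the Sinkhorn divergence, which is not jointly convex, is unbounded on this class. We also prove a triangle inequality in which the regularization parameters add, and we derive a metric from it. On finite sets, the construction gives a smooth, jointly convex, positive definite divergence for every cost matrix that vanishes exactly on the diagonal.

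**Keywords** Wasserstein distance · Entropic regularization · Joint convexity · Triangle inequality · Barycenter

## 1 Introduction

Information geometry and optimal transport supply different tools for comparing probability distributions. The Kullback–Leibler (KL) divergence is smooth and jointly convex, while the Wasserstein distance reflects the geometry of the sample space. Entropic regularization (Cuturi, 2013) combines the two and can be computed by matrix scaling. Its optimal value, the $C$-function, is not minimized at equal arguments, so it has to be corrected before it can serve as a divergence.

Two corrections are well known. Amari et al. (2019) diffuse one argument and subtract a self-transport term. Their Theorem 3 states that the result $D_\lambda$ is jointly convex, nonnegative, zero on the diagonal, and convergent to the Wasserstein cost. However, $D_\lambda$ is asymmetric, and we shall see that it can vanish off the diagonal and that its error can be of order $\sqrt\lambda$. The Sinkhorn divergence (Genevay et al., 2018) is symmetric. It is positive definite and separately convex when the Gibbs kernel is positive definite and universal (Feydy et al., 2019). Its error is $O(\lambda\log(1/\lambda))$ on bounded sets (Genevay et al., 2019) and $O(\lambda^2)$ for regular densities (Chizat et al., 2020). Lavenant et al. (2026a) showed that it is not jointly convex and that its square root is not a metric.

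Metrics have been obtained by other means. Lavenant et al. (2026a,b) minimize over paths in the geometry of the Sinkhorn divergence. Their metric tensor is again not jointly convex, and its limit as $\lambda\to0$ is studied by Mordant and Xu (2026) and Xu (2026). The squared Gaussian-smoothed Wasserstein distance (Nietert et al., 2021) is jointly convex, but it is an unregularized transport problem and its error is of order $\sqrt\lambda$.

We show that joint convexity is compatible with the worst-case accuracy of the Sinkhorn divergence, and even with better accuracy. The idea is to transport both distributions to a common, freely chosen meeting distribution. Section 3 treats arbitrary finite costs. Sections 4 and 5 contain the main results, Theorems 3 and 4, for the quadratic cost. Sections 6 and 7 apply them to metrics and barycenters.

## 2 The $C$-Function and the Divergence $D_\lambda$

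Let $M$ be an $n\times n$ cost matrix with $M_{ii}=0$ and $M_{ij}>0$ for $i\ne j$. For probability vectors $p,q$, put

$$W_M(p,q)=\min_P\langle M,P\rangle,\qquad C_\lambda(p,q)=\min_P\{\langle M,P\rangle-\lambda H(P)\},$$

where $P$ ranges over couplings of $p,q$ and $H$ is entropy. Let $K_i(j)=e^{-M_{ij}/\lambda}/N_i$ be the normalized Gibbs kernel, and write $Kp=\sum_ip_iK_i$. The divergence of Amari et al. is

$$D_\lambda(p,q)=C_\lambda(p,Kq)-C_\lambda(p,Kp).\tag{1}$$

We omit their factor $1+\lambda$, which affects none of the orders in $\lambda$ compared below.

For any Markov kernel $x\mapsto K_x$ between Polish spaces, and any pair $(X,Z)$ with law $P$ and first marginal $p$, define

$$R(Z|X)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z|X)\,\|\,K_X\big)=\mathrm{KL}(P\,\|\,p\otimes K).\tag{2}$$

Since KL is jointly convex, $R$ is convex in $P$. For the same reason, the middle expression can only increase if the law of $Z$ is conditioned on further variables.

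For the Gibbs kernel, $\lambda R=\langle M,P\rangle-\lambda H(P)-\lambda\sum_ip_i\log(p_i/N_i)$. The last sum depends only on $p$, and $R=0$ at $P=p\otimes K$. Hence

$$D_\lambda(p,q)=\lambda\inf\{R(Z|X):X\sim p,\ Z\sim Kq\}.\tag{3}$$

We take (3) as the definition of $D_\lambda$ for a general kernel.

## 3 Divergences Derived from a Meeting Distribution

**Definition 1** For $0<a<1$ and $b=1-a$, let

$$B^a_\lambda(p,q)=\lambda\inf\left\{\frac{R(Z|X)}a+\frac{R(Z|Y)}b:\ X\sim p,\ Y\sim q\right\},\tag{4}$$

where the infimum is over triples $(X,Y,Z)$. We write $B_\lambda=B_\lambda^{1/2}$.

For $a=1$ we read the second term as the constraint $R(Z|Y)=0$, so that $B^1_\lambda=D_\lambda$. For point masses, (4) is the variational formula for the Rényi divergence between $K_x$ and $K_y$, up to a factor (van Erven and Harremoës, 2014). For the Gibbs kernel, the optimal law of $Z$ is a two-input barycenter in the sense of Cuturi and Doucet (2014). Our interest is in the optimal value.

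The objective depends only on the laws of $(X,Z)$ and $(Y,Z)$. We may therefore assume that $X$ and $Y$ are conditionally independent given $Z$.

**Lemma 1** The function $B^a_\lambda$ is nonnegative, jointly convex and zero on the diagonal, and $B_\lambda$ is symmetric.

*Proof* The objective is nonnegative and convex in the law of the triple, and the constraints are linear. For $p=q$, take $Y=X$ and draw $Z$ from $K_X$. Symmetry follows by exchanging $X$ and $Y$. ∎

We next solve (4) for finitely supported distributions. For later use we allow two kernels. Let $K_1,\dots,K_n$ and $K'_1,\dots,K'_m$ be probability densities with respect to a common measure, such that no product $K_iK'_j$ vanishes almost everywhere. Let $R'$ denote (2) for $K'$. For $f\in\mathbb R^n$ and $g\in\mathbb R^m$, put

$$U=\sum_ie^{f_i}K_i,\qquad V=\sum_je^{g_j}K'_j,\qquad \Lambda=\log\int U^bV^a,$$

$$F(f,g)=b\langle f,p\rangle+a\langle g,q\rangle-\Lambda.$$

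On $\{UV>0\}$, consider the probability density

$$\pi(i,j,z)=e^{-\Lambda}\,U(z)^bV(z)^a\,\frac{e^{f_i}K_i(z)}{U(z)}\,\frac{e^{g_j}K'_j(z)}{V(z)},\tag{5}$$

and call its first two marginals $\hat p$ and $\hat q$.

**Theorem 1** Let $0<a<1$, and let $p,q$ have positive entries. Then $F$ has a maximizer, unique up to adding constants to $f$ and $g$, and

$$\min_{X\sim p,\,Y\sim q}\{bR(Z|X)+aR'(Z|Y)\}=bH(p)+aH(q)+\max F.\tag{6}$$

The minimum is attained by (5) at this maximizer, and it is a $C^\infty$ function of $(p,q)$. The scaling iteration

$$f\leftarrow f+\log(p/\hat p),\qquad g\leftarrow g+\log(q/\hat q)\tag{7}$$

converges to the maximizer modulo constants.

The proof is in Appendix I. Iteration (7) is a form of the Bregman projection scheme of Benamou et al. (2015).

For an arbitrary cost $M$, we let the meeting point $z$ range over subsets of $\{1,\dots,n\}$ with one or two elements. Factoring a cost through an intermediate space is a standard device in matching problems (Carlier and Ekeland, 2010).

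Put $\Psi(i,\{i\})=0$, and $\Psi(i,z)=\infty$ for $i\notin z$. If $M$ is symmetric, take $a=1/2$ and $\Psi(i,\{i,j\})=M_{ij}/4$. Otherwise, choose $a<1$ with $a/b\ge\max_{i\ne j}M_{ij}/M_{ji}$ and put

$$\Psi(i,\{i,j\})=\frac{ab\,(aM_{ji}-bM_{ij})}{a-b}.$$

In both cases $\Psi\ge0$, and substitution gives

$$M_{ij}=\min_z\{\Psi(i,z)/a+\Psi(j,z)/b\}.\tag{8}$$

**Theorem 2** For the normalized kernel $K_i(z)=e^{-\Psi(i,z)/\lambda}/N_i$ and every $\lambda>0$, the divergence $B^a_\lambda$ is jointly convex, is $C^\infty$ on pairs of positive vectors, and vanishes if and only if $p=q$. It is symmetric when $M$ is, and

$$|B^a_\lambda(p,q)-W_M(p,q)|\le\frac{\lambda\log n}{ab}.$$

Each step of (7) takes $O(n^2)$ operations.

*Proof* Both $K_i$ and $K_j$ charge $\{i,j\}$, so Lemma 1 and Theorem 1 apply. Each $U(z)$ and $V(z)$ has at most two terms, which gives the operation count.

The infimum in (4) is attained, by compactness and lower semicontinuity. If it is zero, then $Kp=Kq$. Evaluating at $z=\{i\}$ gives $p_i=q_i$.

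Finally,

$$\lambda R(Z|X)=\mathbb E\Psi(X,Z)-\lambda H(Z|X)+\lambda\,\mathbb E\log N_X.$$

Each $i$ belongs to $n$ sets. Hence, whenever $R$ is finite, both $H(Z|X)$ and $\log N_X$ lie in $[0,\log n]$. The same holds for $Y$, and (8) gives the error bound. ∎

Neither earlier correction is positive definite for all costs, even metric ones. Recall that the Sinkhorn divergence is

$$S_\lambda(p,q)=\mathrm{OT}_\lambda(p,q)-\tfrac12\mathrm{OT}_\lambda(p,p)-\tfrac12\mathrm{OT}_\lambda(q,q),$$

where $\mathrm{OT}_\lambda$ minimizes the expected cost plus $\lambda$ times the mutual information. Take the graph distance on $K_{3,3}$, let $p,q$ be uniform on its two sides, and put $u=e^{-1/\lambda}$. At $u=1/2$ the Gibbs kernel sends both to the uniform distribution, so (1) vanishes although $W_M(p,q)=1$. Also $S_\lambda(p,q)=\lambda\log\frac{1+2u^2}{3u}$, which is negative for $1/2<u<1$.

## 4 Behavior for the Quadratic Cost

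From now on, distributions belong to $\mathcal P_2(\mathbb R^d)$, the set of probability measures with finite second moment, and $W$ is the 2-Wasserstein distance. The Gibbs kernel of $|x-z|^2$ is $K_x=\mathcal N(x,\frac\lambda2I)$. We put

$$v=d\lambda/2,$$

which is the second moment of $K_0$. We write $m_p$ for the mean of $p$ and $\bar p$ for its centered translate. The following theorem is proved in Appendix II.

**Theorem 3** Let $0<a\le1$ and $\lambda>0$.

(i) $B^a_\lambda$ is jointly convex, vanishes if and only if $p=q$, and satisfies

$$W^2(Kp,Kq)\le B^a_\lambda(p,q)\le W^2(p,q).\tag{9}$$

(ii) Shape and location separate:

$$B^a_\lambda(p,q)=|m_p-m_q|^2+B^a_\lambda(\bar p,\bar q).\tag{10}$$

(iii) For all $\mu>0$ and all $p,q,r$,

$$\frac{B^a_{\lambda+\mu}(p,r)}{\lambda+\mu}\le\frac{B^a_\lambda(p,q)}\lambda+\frac{B^a_\mu(q,r)}\mu.\tag{11}$$

(iv) If $a<1$ and $c=\min(a,b)$, then for every $w>0$,

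$$\frac vc\log\Big(1+\frac{c^2w^2}v\Big)\le\sup_{W(p,q)=w}\big\{w^2-B^a_\lambda(p,q)\big\}\le\frac vc\Big[1+\log\Big(\frac1{ab}+\frac{w^2}v\Big)\Big].\tag{12}$$

The worst-case error at a given distance is thus asymptotic to $\frac{d\lambda}{2c}\log\frac1\lambda$, and the symmetric member has the best constant. No density or bounded support is assumed.

Computations with these divergences use the following form of $R$. Finiteness of $R(Z|X)$ implies $\mathbb E|Z-X|^2<\infty$, because $K_0$ has a finite square-exponential moment. With $H$ now denoting differential entropy, put

$$S_1=\mathbb E|Z-X|^2,\qquad h_1=\tfrac2d\big(H(Z|X)-H(K_0)\big),$$

and define $S_2,h_2$ in the same way using $Y$. Expanding (2), and using that Gaussians maximize entropy at a given second moment, we get

$$\lambda R(Z|X)=S_1-v-vh_1,\qquad h_1\le\log(S_1/v).\tag{13}$$

Completing the square gives

$$T:=\frac{S_1}a+\frac{S_2}b=\mathbb E|X-Y|^2+\frac{S_0}{ab},\qquad S_0:=\mathbb E|Z-bX-aY|^2.\tag{14}$$

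We can now compare (12) with the errors of the earlier divergences.

**Proposition 1** For $p=\mathcal N(0,\frac{w^2}dI)$ and $q=\delta_0$, so that $W(p,q)=w$,

$$w^2-D_\lambda(p,q)\ge w\sqrt v-v,\qquad w^2-S_\lambda(p,q)\ge\frac v2\Big(1+\log\frac{w^2}v\Big).$$

*Proof* Couple $X\sim p$ and $Z\sim K_0$ as jointly Gaussian vectors with correlation $1/2$ in each coordinate. By (13), $\lambda R(Z|X)=w^2-w\sqrt v+v\log(4/3)$, which proves the first bound.

Next, $S_\lambda(p,q)=w^2-\frac12\mathrm{OT}_\lambda(p,p)$. By the maximum entropy bound, a self-coupling of $p$ with cost $u$ has mutual information at least $\frac d2\log(w^2/u)$. The minimum of $u+v\log(w^2/u)$ is attained at $u=v$. ∎

By (9), the order $\sqrt\lambda$ persists for the average $\frac12\big(D_\lambda(p,q)+D_\lambda(q,p)\big)$ and for the smoothed cost $W^2(Kp,Kq)$.

## 5 A Divergence with Uniform Error

The logarithm in (12) arises because the term $-vh_1$ in (13) is unbounded below. We replace it by $v(e^{-h_1}-1)$, which has the same value and slope at $h_1=0$. The quantity $e^{h_1}$ is the conditional entropy power of $Z$ relative to that of $K_0$.

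**Definition 2** Let

$$\Delta_\lambda(p,q)=2\inf\sum_{k=1}^2\big(S_k+ve^{-h_k}-2v\big),\tag{15}$$

where the infimum is over square-integrable triples with $X\sim p$ and $Y\sim q$.

**Theorem 4** The function $\Delta_\lambda$ is symmetric and jointly convex, vanishes if and only if $p=q$, and satisfies the separation identity (10). Moreover $B_\lambda\le\Delta_\lambda\le W^2$, and in every dimension

$$\sup_{p,q\in\mathcal P_2(\mathbb R^d)}\big\{W^2(p,q)-\Delta_\lambda(p,q)\big\}=4d\lambda.\tag{16}$$

On distributions with given finite supports, $\Delta_\lambda$ is a $C^\infty$ function of the positive weights.

*Proof* Symmetry is immediate. By (13), $h_k$ is concave in the law of the triple, so $e^{-h_k}$ is convex. This gives joint convexity. Since $e^{-h}\ge1-h$, we have $\Delta_\lambda\ge B_\lambda$.

By (14) with $a=1/2$, the objective in (15), including the factor 2, equals

$$\mathbb E|X-Y|^2+4S_0+2v(e^{-h_1}+e^{-h_2})-8v.\tag{17}$$

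It is therefore at least $W^2-8v=W^2-4d\lambda$. Translating $X$ and $Y$ separately, and $Z$ by the average of the two translations, changes only the first term of (17). This proves (10).

Take an optimal coupling $(X,Y)$ and put $Z=(X+Y)/2+G$, with $G\sim K_0$ independent. Then $S_0=v$ and $h_1,h_2\ge0$, so $\Delta_\lambda\le W^2$. With Theorem 3(i), this proves definiteness.

For sharpness, let $\zeta$ be uniform on $[-L,L]^d$, and put $X=\min(\zeta,0)$ and $Y=\max(\zeta,0)$ coordinatewise. This coupling is monotone in each coordinate, hence optimal. Let $Z=\zeta/2+\varepsilon G$, so that $S_0=\varepsilon^2v$.

In coordinate $i$, the event $X_i<0$ has probability $1/2$, and on it $X_i$ determines $\zeta_i$. Given $X_i=0$, the variable $\zeta_i/2$ is uniform on $[0,L/2]$. The coordinates are independent, so

$$H(Z|X)\ge\tfrac12H(\varepsilon G)+\tfrac d2\log(L/2).$$

The same bound holds for $H(Z|Y)$. Letting $L\to\infty$ and then $\varepsilon\to0$ in (17) proves (16). Smoothness is proved in Appendix III. ∎

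By Proposition 1, the supremum in (16) is infinite for $D_\lambda$ and for $S_\lambda$ at every $\lambda>0$. This difference therefore does not depend on how the regularization is parametrized.

Appendix III also shows that, for finite supports, $\Delta_\lambda$ is obtained by a concave maximization over two scalars. Each evaluation is a problem of the form (6), with regularization parameters $s_1\lambda$ and $s_2\lambda$. The price of the uniform error is that $s_k$ may be smaller than 1. At the optimum, $s_k\ge d\lambda/(W^2+4d\lambda)$.

## 6 A Metric Derived from $B_\lambda$

At fixed $\lambda$, a triangle inequality is incompatible with the accuracy in (12). Suppose that $0\le E\le W^2$ and that $\sqrt E$ satisfies the triangle inequality. Suppose also that $\sqrt{E(\delta_0,q)}=w-\varepsilon$ for some $q$, where $w=W(\delta_0,q)$ and $\varepsilon>0$. If $q_k$ is the dilation of $q$ by $k\ge1$, then

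$$\sqrt{E(\delta_0,q_k)}\le w-\varepsilon+(k-1)w.$$

The error at $(\delta_0,q_k)$ is thus at least $\varepsilon kw$, which is linear in the distance. The Gaussian example in Appendix II provides such a $q$ for $B_\lambda$, whose error is only logarithmic. Hence $\sqrt{B_\lambda}$ is not a metric.

Inequality (11) avoids this obstruction. It makes $B_\lambda/\lambda$ a metric modular in the sense of Chistyakov (2010), and the associated Luxemburg-type construction chooses the regularization in proportion to the distance.

**Definition 3** For $\eta>0$, let $\rho_\eta(p,q)=\inf\{t>0:B_{\eta t}(p,q)\le t^2\}$.

**Theorem 5** The function $\rho_\eta$ is a complete metric on $\mathcal P_2(\mathbb R^d)$ with the same topology as $W$. Every set $\{(p,q):\rho_\eta(p,q)\le t\}$ is convex. The distance from $p$ to its translate by $\xi$ is $|\xi|$, and

$$0\le W-\rho_\eta\le d\eta\Big[1+\log\Big(4+\frac{2W}{d\eta}\Big)\Big].\tag{18}$$

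*Proof* Call $t>0$ admissible if $B_{\eta t}(p,q)/t\le t$. By (11) with $r=q$, the left side is nonincreasing in $t$, so the admissible values form a half-line. By (9), it contains every positive $t\ge w:=W(p,q)$.

If $s$ is admissible for $(p,q)$ and $t$ for $(q,r)$, then (11) shows that $s+t$ is admissible for $(p,r)$. This proves the triangle inequality. Symmetry and the value on translates follow from the corresponding properties of $B_\lambda$. The set $\{\rho_\eta\le t\}$ is the intersection of the convex sets $\{B_{\eta s}\le s^2\}$ over $s>t$.

Put $\ell=d\eta$. For admissible $t$, (12) gives

$$w^2-t^2\le\ell t\Big[1+\log\Big(4+\frac{2w^2}{\ell t}\Big)\Big].\tag{19}$$

The right side increases with $t$. For $t\le w$, bound it by its value at $t=w$ and use $w^2-t^2\ge w(w-t)$. This gives (18).

Inserting $\log(4+2y)\le\log4+y/2$ in (19) gives $w^2\le2\rho_\eta^2+5\ell\rho_\eta$. Together with $\rho_\eta\le w$, this shows that $\rho_\eta$ separates points and is uniformly equivalent to the complete metric $W$. ∎

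Thus $\rho_\eta$ can be found by bisection in $t$, with one convex problem (4) at each step. No optimization over paths is needed.

## 7 Barycenters of Patterns

Let $p_1,\dots,p_N$ be patterns with positive weights $\omega_i$ summing to 1, and let $E$ be $B^a_\lambda$ or $\Delta_\lambda$. An $E$-barycenter is a minimizer of the convex function $q\mapsto\sum_i\omega_iE(p_i,q)$. For $B_\lambda$ and $\Delta_\lambda$, left and right barycenters coincide.

**Corollary 1** A distribution $q$ is an $E$-barycenter if and only if $m_q=\sum_i\omega_im_{p_i}$ and $\bar q$ is an $E$-barycenter of the $\bar p_i$. If all $p_i$ are translates of $p$, the barycenter is unique and is a translate of $p$. Every $\Delta_\lambda$-barycenter minimizes $\sum_i\omega_iW^2(p_i,\cdot)$ to within $4d\lambda$.

*Proof* By (10), the objective is $\sum_i\omega_i|m_{p_i}-m_q|^2+\sum_i\omega_iE(\bar p_i,\bar q)$, and the two sums are minimized independently. If all $\bar p_i$ equal $\bar p$, the second sum vanishes exactly at $\bar q=\bar p$. The last claim follows from $W^2-4d\lambda\le\Delta_\lambda\le W^2$. ∎

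The first two claims extend Theorem 6 and Corollary 1 of Amari et al. (2019) to the new divergences.

## Conclusions

Freeing the meeting distribution turns the divergence of Amari et al. into a symmetric one, while preserving joint convexity, computation by scaling, and shape–location separation. The worst-case error falls from order $\sqrt\lambda$ to $d\lambda\log(1/\lambda)$, and to exactly $4d\lambda$ when entropy is replaced by entropy power. The same construction yields a metric and, on finite sets, definiteness for every cost considered by Amari et al.

These comparisons concern the worst case. We do not obtain the $O(\lambda^2)$ error that the Sinkhorn divergence has for regular densities. Smoothness is proved for finitely supported distributions, and on $\mathbb R^d$ the iteration (7) involves integrals over the meeting point, whose discretization we have not analyzed.

## Appendix I: Proof of the Scaling Formula

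We prove Theorem 1. Adding constants to $f$ and $g$ leaves $F$ unchanged, so normalize $\max f=\max g=0$. Then

$$\Lambda\ge\min_{i,j}\log\int K_i^b(K_j')^a>-\infty.$$

Since $p$ and $q$ are positive, the normalized superlevel sets of $F$ are compact, and a maximizer exists.

All derivatives of $\log U$ and $\log V$ in $(f,g)$ are bounded, and $U^bV^a\le bU+aV$. We may therefore differentiate under the integral to any order. The gradient of $\Lambda$ is $(b\hat p,a\hat q)$. Its second derivative in a direction $(\dot f,\dot g)$, computed under (5), is

$$b\,\mathbb E\operatorname{Var}(\dot f_X|Z)+a\,\mathbb E\operatorname{Var}(\dot g_Y|Z)+\operatorname{Var}\big(\mathbb E[b\dot f_X+a\dot g_Y|Z]\big).$$

If this vanishes, $b\dot f_X+a\dot g_Y$ is almost surely constant. Every pair $(i,j)$ has positive probability, so $\dot f$ and $\dot g$ are constant. The maximizer is therefore unique modulo constants and, by the implicit function theorem, smooth in $(p,q)$. It satisfies $\hat p=p$ and $\hat q=q$.

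Let $P,Q$ be the densities of $(X,Z)$ and $(Y,Z)$ under (5) at the maximizer. Take any competing triple of finite cost, with pair densities $\tilde P,\tilde Q$. Under this triple $K_X(Z)K'_Y(Z)>0$ almost surely, and on that event

$$b\log\frac{P(X,Z)}{p_XK_X(Z)}+a\log\frac{Q(Y,Z)}{q_YK'_Y(Z)}=b(f_X-\log p_X)+a(g_Y-\log q_Y)-\Lambda.$$

Its cost is therefore the right side of (6) plus $b\,\mathrm{KL}(\tilde P\|P)+a\,\mathrm{KL}(\tilde Q\|Q)$. This proves (6).

Finally, consider one step of (7), and mark the updated quantities by $+$. Put $r=e^{-\Lambda}U^bV^a$. Then $\int rU^+/U=\sum_i(p_i/\hat p_i)\hat p_i=1$, and likewise for $V$. Hölder's inequality gives $\Lambda^+\le\Lambda$, so

$$F^+-F\ge b\,\mathrm{KL}(p\|\hat p)+a\,\mathrm{KL}(q\|\hat q).$$

The normalized iterates thus stay in a compact set, and the gradient of $F$ tends to zero along them. Every limit point is the maximizer. ∎

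## Appendix II: Proof of the Properties of $B^a_\lambda$

We prove Theorem 3. The error bound rests on the following entropy inequality. Its proof uses an auxiliary noisy observation, a device due to Ozarow (1980). Feng (2026) uses a similar device to bound the Sinkhorn divergence from below.

**Lemma 2** Suppose that $X,Y,Z$ are square integrable, that $X,Y$ are conditionally independent given $Z$, and that $h_1,h_2$ are finite. Then

$$h_1+h_2\le\log\frac{S_0}v+\log\frac{(\sqrt{S_1}+\sqrt{S_2})^2}v.\tag{20}$$

*Proof* Let $\phi(u)=\frac d2\log(2\pi eu/d)$, the largest entropy at second moment $u$. Put $\tilde Z=Z+N$, where $N$ is an independent centered isotropic Gaussian with $\mathbb E|N|^2=\tau>0$. Then

$$H(Z|X)-H(Z|X,\tilde Z)=H(\tilde Z|X)-H(N)\le\phi(S_1+\tau)-\phi(\tau),$$

and similarly for $Y$. In particular, $H(Z|X,\tilde Z)$, $H(Z|Y,\tilde Z)$ and $H(Z|\tilde Z)$ are finite.

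The variables $X,Y$ are also conditionally independent given $(Z,\tilde Z)$. The chain rule for mutual information gives

$$I(Z;Y|X,\tilde Z)\le I(Z,X;Y|\tilde Z)=I(Z;Y|\tilde Z).$$

In terms of entropies, this reads

$$H(Z|X,\tilde Z)+H(Z|Y,\tilde Z)\le H(Z|\tilde Z)+H(Z|X,Y,\tilde Z).$$

The right side is at most $H(Z-\tilde Z)+H(Z-bX-aY)\le\phi(\tau)+\phi(S_0)$. Adding the estimates, we obtain

$$H(Z|X)+H(Z|Y)\le\phi(S_0)+\phi\Big(\frac{(S_1+\tau)(S_2+\tau)}\tau\Big).$$

Choose $\tau=\sqrt{S_1S_2}$ and subtract $2H(K_0)=2\phi(v)$. ∎

**Proof of (i).** Convexity is Lemma 1. Take an optimal coupling $(X,Y)$ and put $Z=bX+aY+G$, with $G\sim K_0$ independent. We have $\lambda\,\mathrm{KL}(K_x\|K_y)=|x-y|^2$. Conditioning on both $X$ and $Y$ therefore gives $\lambda R(Z|X)\le a^2W^2$ and $\lambda R(Z|Y)\le b^2W^2$. Hence $B^a_\lambda\le W^2$.

The inequality of Talagrand (1996) states that $W^2(\nu,K_x)\le\lambda\,\mathrm{KL}(\nu\|K_x)$ for every $\nu$. For a triple with $Z\sim r$, convexity of $W^2$ then gives

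$$W^2(r,Kp)\le\lambda R(Z|X),\qquad W^2(r,Kq)\le\lambda R(Z|Y).$$

The lower bound in (9) follows from the triangle inequality and $(x+y)^2\le x^2/a+y^2/b$. For $a=1$ it follows directly, since $r=Kq$. Gaussian convolution is injective, so $B^a_\lambda(p,q)=0$ forces $p=q$.

**Proof of (ii).** A common translation of $X,Y,Z$ leaves the objective unchanged. Now translate $Y$ by $\xi$ and $Z$ by $a\xi$. The conditional entropies do not change. By (13), the objective changes by

$$a|\xi|^2+2\xi\cdot\mathbb E(Z-X)+b|\xi|^2-2\xi\cdot\mathbb E(Z-Y)=|\xi|^2+2\xi\cdot(m_q-m_p).$$

This also holds for $a=1$, where $Z-Y$ is unchanged and has mean zero. The change is the same for all triples, and (10) follows.

**Proof of (iii).** We indicate the regularization by a subscript on $R$, and write $\gamma_\lambda=\mathcal N(0,\frac\lambda2I)$. Take a triple $(X,Y,Z_1)$ for $(p,q)$ and a triple $(Y,X',Z_2)$ for $(q,r)$. Glue them so that $(X,Z_1)$ and $(X',Z_2)$ are conditionally independent given $Y$, and put

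$$Z=Z_1+Z_2-Y.$$

Then $Z-X=(Z_1-X)+(Z_2-Y)$, and $\gamma_\lambda*\gamma_\mu=\gamma_{\lambda+\mu}$. Data processing under addition and the chain rule for KL give

$$R_{\lambda+\mu}(Z|X)\le R_\lambda(Z_1|X)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_2-Y|X,Z_1)\,\|\,\gamma_\mu\big).$$

Conditioning also on $Y$ can only increase the last term, and by conditional independence turns it into $R_\mu(Z_2|Y)$. The same argument applies to $Z-X'=(Z_2-X')+(Z_1-Y)$. Thus

$$R_{\lambda+\mu}(Z|X)\le R_\lambda(Z_1|X)+R_\mu(Z_2|Y),$$

$$R_{\lambda+\mu}(Z|X')\le R_\lambda(Z_1|Y)+R_\mu(Z_2|X').$$

Divide by $a$ and $b$ respectively, add, and take infima. For $a=1$, the second inequality shows that the constraint is preserved.

**Proof of (iv).** Since $B^a_\lambda(p,q)=B^b_\lambda(q,p)$, we may assume $a\le b$. Let $W(p,q)=w$, and take a conditionally independent triple with finite objective. By (13), this objective is

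$$J=T-\frac v{ab}-v\Big(\frac{h_1}a+\frac{h_2}b\Big).$$

Both $S_1$ and $(\sqrt{S_1}+\sqrt{S_2})^2$ are at most $T$. By (13) and (20),

$$\frac{h_1}a+\frac{h_2}b=\frac{h_1+h_2}b+\Big(\frac1a-\frac1b\Big)h_1\le\frac1b\log\frac{S_0}v+\frac1a\log\frac Tv.$$

Put $T_0=w^2+v/(ab)$, and apply $\log x\le x-1$ to $S_0/v$ and to $T/T_0$. Since $1/a+1/b=1/(ab)$, we get

$$J\ge\Big(1-\frac v{aT_0}\Big)T-\frac{S_0}b-\frac va\log\frac{T_0}v.$$

The coefficient of $T$ is at least $a$, and (14) gives $T\ge w^2+S_0/(ab)$. The terms containing $S_0$ therefore have a nonnegative sum, and

$$J\ge w^2-\frac va\Big(\frac{w^2}{T_0}+\log\frac{T_0}v\Big).$$

As $w^2\le T_0$, this proves the upper bound in (12).

For the lower bound, take $X=0$, $Y\sim\mathcal N(0,\frac{w^2}dI)$ and $Z=aY+G$. Then $T=w^2+v/(ab)$, $h_1=\log(1+a^2w^2/v)$ and $h_2=0$. Hence $J=w^2-\frac va\log(1+a^2w^2/v)$. ∎

## Appendix III: Proof of the Smoothness of $\Delta_\lambda$

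Let $p,q$ have fixed finite supports and positive weights. For $s\in(0,\infty)^2$ and a triple with finite $S_k,h_k$, put

$$J_s=\sum_{k=1}^2\big[S_k-vs_kh_k+v(s_k-s_k\log s_k)-2v\big],$$

and let $\Gamma(s)$ be its infimum over triples. We have $e^{-h}=\max_{\sigma>0}(\sigma-\sigma\log\sigma-\sigma h)$, with equality at $\sigma=e^{-h}$. Hence $2\Gamma(s)\le\Delta_\lambda$.

Formula (13), applied with regularization $s_1\lambda$, gives

$$S_1-vs_1h_1=s_1\lambda R_{s_1\lambda}(Z|X)+v(s_1-s_1\log s_1),$$

and similarly for $Y$. Minimizing $J_s$ is therefore problem (6), with two Gaussian kernels and weights proportional to $s_1,s_2$. Locally uniformly in $(f,g,s)$, every derivative of the integrand of $e^\Lambda$ is bounded by a polynomial in $z$ times a Gaussian. The argument of Appendix I then shows that $\Gamma$ is $C^\infty$ jointly in $(s,p,q)$.

The function $\Gamma$ is an infimum of affine functions of $s$, plus $v\sum_k(s_k-s_k\log s_k)$. Its Hessian in $s$ is thus negative definite. For a triple that is optimal at $s$, the function $s'\mapsto J_{s'}$ touches $\Gamma$ from above at $s$, so

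$$\partial_k\Gamma(s)=-v(h_k+\log s_k).\tag{21}$$

We claim that $\Gamma$ attains its supremum. The triple with $Z=(X+Y)/2+G$ has $h_k\ge0$. Hence

$$\inf\sum_k(S_k-vs_kh_k)\le C,\tag{22}$$

with $C$ independent of $s$. It follows that $\Gamma(s)\to-\infty$ as $|s|\to\infty$, so we may restrict $s$ to a box $(0,A]^2$. On this box, (22) and $h_k\le\log(S_k/v)$ bound $S_k$, and hence $h_k$, from above for the optimal triples. By (21), $\partial_k\Gamma>0$ there whenever $s_k$ is below a fixed positive number. The supremum is therefore attained in $(0,\infty)^2$.

At the maximizer, (21) gives $s_k=e^{-h_k}$. For the corresponding triple, $2J_s$ equals the objective of (15). Thus

$$\Delta_\lambda(p,q)=2\max_s\Gamma(s).$$

The Hessian is nondegenerate, so the implicit function theorem shows that this maximum is $C^\infty$ in $(p,q)$. Finally, $2S_k\le\Delta_\lambda+8v\le W^2+8v$, and therefore $s_k\ge v/S_k\ge d\lambda/(W^2+4d\lambda)$. ∎
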